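# Categorical Memory in Passive POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent whose memory and sensing are charged in mutual information is free to keep graded, noisy beliefs. We show that it gains nothing by doing so when single observations are weak and the cost function has no ties. Every agent is then dominated by a mixture of deterministic classifications of the world state, each charged its full entropy. For a static world this determines the rate-distortion region exactly, and the region is a polyhedron. For a world which switches at a small rate $\varepsilon$, tracking it adds $\Theta(\sqrt\varepsilon)$ to the optimal cost.

## 1. Introduction

### 1.1. Bounded Inference in Passive POMDPs

In a Passive POMDP, hidden world states $W_1,W_2,\ldots$ form a Markov chain with transitions $p(W_t|W_{t-1})$. A sensor emits observations $O_t$ with distribution $\sigma(O_t|W_t)$. The agent updates its memory by a policy $q_t(M_t|M_{t-1},O_t)$, and the memory state selects an action. The action has a cost, but no influence on the world.

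Fox & Tishby (2012) limit such an agent by a memory capacity $R_M$ and a sensory capacity $R_S$. They require the time averages of

$$I(M_{t-1},O_t;M_t),\qquad I(M_{t-1};M_t|O_t),\qquad I(O_t;M_t|M_{t-1})$$

to be at most $R_M+R_S$, $R_M$ and $R_S$, respectively. The last step of their problem is convex, and its solution is a noisy transition of Gibbs form. The whole problem is not convex, and they give an algorithm for finding local optima.

### 1.2. The Price of Holding a Belief

Suppose that the world never changes, and that each observation says little about it. An agent with enough time can still learn the state. What rate does it need in order to *keep* a given quality of decisions?

There are two natural candidates. The lower one is Shannon's rate-distortion function of the world state, which corresponds to a noisy representation. The higher one is the entropy of a deterministic classification of the state. The constraints involve only mutual information, so one might expect noise to save at least some rate. But the saving comes from injecting fresh noise in every step. This erases information, which the agent must then recover through its weak sensor.

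Our main result is that, below a positive threshold of sensor strength and barring ties between actions, noise saves exactly nothing. Every agent, in every stationary world and at every horizon, is dominated by a mixture of deterministic classifications (theorem 3). In a static world the bound is attained, which gives the entire three-dimensional rate-distortion region in closed form (theorem 5). The proof also shows that nearly optimal agents must hold nearly categorical beliefs. We further obtain a bound for sensors of any strength (theorem 6), and a square-root law for slowly changing worlds (theorem 7).

Section 2 sets up the problem. Section 3 shows how to round one memory update to a classification. Section 4 controls the rounding errors over time and gives a matching algorithm. Section 5 works out a binary example, which shows that both hypotheses are needed and that the region is not additive.

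### 1.3. Related Work

Mutual-information costs of memory have also been studied with Gaussian states, by Fox & Tishby (2016) in control and by Azeredo da Silveira et al. (2024) in forecasting. Both optimize over linear-Gaussian memories. We are not aware of an earlier exact solution of the finite-state region, over all policies, for a family of models in which evidence has to be accumulated.

Another line of work limits the number of memory states (Cover, 1969; Hellman & Cover, 1970; see Berg et al., 2024, for a survey). Kutay et al. (2026) give converse bounds of this kind for POMDPs. Li et al. (2026) characterize the least conditional entropy of a deterministic recurrent memory at zero distortion, and leave positive distortion uncharacterized. Entropy-constrained quantization (Chou et al., 1989) and the deterministic information bottleneck (Strouse & Schwab, 2017) likewise take entropy as the cost. Here the entropy cost is derived from constraints on mutual information.

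The idea that only discrete structure survives repeated processing goes back to the common information of Gács & Körner (1973). It also underlies the role of zero-error capacity in long cascades of channels (Niesen et al., 2007). Closest to our rounding step, Li & El Gamal (2018) represent any channel as a mixture of deterministic maps. Their average entropy exceeds the mutual information $I$ by at most $\log_2(I+1)+4$ bits, and can also be bounded by the common entropy of the input and the output. An exact region requires a bound with no additive constant. Ours is linear in the information that an update gains and loses.

We borrow three standard tools: generalized information measures (Ziv & Zakai, 1973), randomly shifted grids (as in Arora, 1998), and a variational bound on $\mathrm{D_{KL}}$ (Nguyen et al., 2010).

## 2. Preliminaries

All domains are finite and logarithms are natural. There are $k\ge2$ world states, forming the set $\mathcal W$. The world starts in a stationary distribution $P$, with $P_*=\min_wP(w)>0$. It is *static* if $p$ is the identity. There are at least two actions, forming the set $\mathcal A$, and the cost is $d:\mathcal W\times\mathcal A\to[0,1]$.

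An *agent* with horizon $n$ consists of a finite memory domain of any size, an action $a(m)$ for each memory state, and a policy $q_1,\ldots,q_n$. The initial memory $M_0$ is independent of the world. We write $\mathcal D$ for the time average of $\mathrm E\,d(W_t,a(M_t))$, and $\mathcal I_C,\mathcal I_M,\mathcal I_S$ for the time averages of the three rates of section 1.1, in that order.

The *rate-distortion region* $\mathcal R$ consists of the triples $(R_M,R_S,D)$, with $R_M,R_S\ge0$, for which the constraints

$$\mathcal D\le D,\qquad \mathcal I_C\le R_M+R_S,\qquad \mathcal I_M\le R_M,\qquad \mathcal I_S\le R_S$$

can be met up to $o(1)$ as $n\to\infty$. The least such $D$ is $\mathcal D^*(R_M,R_S)$.

A *rule* is a map $f:\mathcal W\to\mathcal A$. For $W\sim P$ and a variable $Z$ jointly distributed with it, let

$$D_f=\mathrm E\,d(W,f(W)),\qquad H_f=H(f(W)),\qquad H_{f|Z}=H(f(W)|Z).$$

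A *random rule* $F$ is drawn from a distribution over rules. With $O$ a single observation of $W$, let $\mathcal R_0$ be the set of triples, with $R_M,R_S\ge0$, for which some random rule has

$$\mathrm E\,D_F\le D,\qquad \mathrm E\,H_F\le R_M+R_S,\qquad \mathrm E\,H_{F|O}\le R_M. \tag{1}$$

There are finitely many rules, so $\mathcal R_0$ is a closed polyhedron.

The *strength* of the sensor, or of any other channel from $\mathcal W$, is

$$\kappa=\max_{o,w,w'}\log\frac{\sigma(o|w)}{\sigma(o|w')}\in[0,\infty],$$

where outputs that never occur are discarded. The sensor is *identifying* if the distributions $\sigma(\cdot|w)$ are distinct.

For a belief $b$ over $\mathcal W$, let $d(b,a)=\sum_wb(w)d(w,a)$ and $\ell(b)=\min_ad(b,a)$. For nonempty $S\subseteq\mathcal W$, let $P_S$ be $P$ conditioned on $S$. Throughout sections 3 and 4 we make the following assumption, which holds for all $d$ outside finitely many hyperplanes.

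**No ties.** For every nonempty $S$, the function $d(P_S,\cdot)$ has a unique minimizer $a_S$.

Let $g\in(0,1]$ be the least gap, over all $S$, between the best and the second-best action. Writing $\|\cdot\|$ for the $\ell_1$ norm, $a_S$ is the unique optimal action at every $b$ with $\|b-P_S\|<g$.

We use the Hellinger distance $h(b,b')=\|\sqrt b-\sqrt{b'}\|_2$. Its square is jointly convex, and

$$h^2\le\|b-b'\|\le2h,\qquad h^2\le \mathrm{D_{KL}}(b;b'). \tag{2}$$

A belief $\hat b$ is *$\kappa$-categorical* if $e^{-\kappa}P_S\le\hat b\le e^\kappa P_S$ for some $S$. Such a belief says that $W\in S$, and adds no more evidence than one observation could. For a variable $Y$, let $b_Y$ be the posterior of $W$ given $Y$, and define

$$\rho_\kappa(Y)=\mathrm E\min_{\hat b}h^2(b_Y,\hat b),$$

where the minimum is over the $\kappa$-categorical beliefs.

## 3. One-Step Rounding

### 3.1. A Flattened Information

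Let $\lambda_Y(w)=b_Y(w)/P(w)$, which lies in $[0,1/P_*]$. For a function $\chi$ on this interval, define

$$I_\chi(W;Y)=\mathrm E\sum_wP(w)\,\chi(\lambda_Y(w)).$$

The choice $\chi(u)=u\log u$ gives mutual information. For any convex $\chi$, Jensen's inequality shows that $I_\chi\ge\chi(1)$, and that processing either argument cannot increase $I_\chi$. With the Bregman divergence $B_\chi(u,v)=\chi(u)-\chi(v)-\chi'(v)(u-v)$, and $B_\chi(0,0)=0$, we have

$$I_\chi(W;X,Y)-I_\chi(W;Y)=\mathrm E\sum_wP(w)\,B_\chi(\lambda_{X,Y}(w),\lambda_Y(w)). \tag{3}$$

We need an information measure which ignores small perturbations of the beliefs $P_S$ within their supports. Let $N_r$ be the union of the closed intervals of radius $r$ around the distinct numbers $1/P(S)$. Take $0<\omega<1/6$ small enough that the intervals of $N_{3\omega}$ are disjoint. Let $\varphi$ be the convex function, continuously differentiable for $u>0$, which equals $u\log u$ on $[0,1/2]$ and has

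$$\varphi''(u)=\begin{cases}0&\text{inside }N_{3\omega}\\ 1/u&\text{outside }N_{3\omega}.\end{cases}$$

Since $B_\varphi(u,v)$ is the integral of $|u-s|\varphi''(s)$ over $s$ between $u$ and $v$,

$$0\le B_\varphi(u,v)\le u\log(u/v)-u+v. \tag{4}$$

We measure the change from an old memory $X$ to a new memory $Y$ by

$$\Delta=2I_\varphi(W;X,Y)-I_\varphi(W;X)-I_\varphi(W;Y).$$

**Lemma 1.** *(a) If the total length of $N_{3\omega}$ is at most $\zeta/8$, then*

$$\Pr(\|b_X-b_Y\|>\zeta)\le\frac{32\Delta}{(P_*\zeta)^2}.$$

*(b) There is a constant $C$, depending only on $P$, such that for every event $\mathcal E$ determined by $(X,Y)$,*

$$\mathrm E\left[\mathbf 1_{\mathcal E}\log\frac1{b_Y(W)}\right]\le\Delta+C\Pr(\mathcal E).$$

*Proof.* (a) On the event in question, some $w$ has $|\lambda_X(w)-\lambda_Y(w)|>\zeta$. Then $u=\lambda_{X,Y}(w)$ is farther than $\zeta/2$ from one of these two numbers, which we call $v$. The points between $u$ and $v$ which are outside $N_{3\omega}$ and at least $\zeta/4$ from $u$ have total length at least $\zeta/8$. At these points $\varphi''\ge P_*$, so $P(w)B_\varphi(u,v)\ge P_*^2\zeta^2/32$. Now apply equation 3 to both parts of $\Delta$.

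(b) On $(0,1/P_*]$, the functions $\varphi(v)$, $v\varphi'(v)$ and $\varphi'(v)-\log v$ are bounded independently of $\omega$. Hence $u\log(1/v)\le B_\varphi(u,v)+C'$, with $C'$ depending only on $P$. Substitute $u=\lambda_{X,Y}(w)$ and $v=\lambda_Y(w)$, multiply by $\mathbf 1_{\mathcal E}P(w)$, sum over $w$ and take expectations. The left side becomes $\mathrm E[\mathbf 1_{\mathcal E}\log(1/\lambda_Y(W))]$. The claim follows from equation 3 and $b_Y\ge P_*\lambda_Y$. $\square$

### 3.2. Rounding to a Random Rule

**Theorem 2.** *There are $\omega,c,K>0$, depending only on $P$ and $d$, with the following property. For any jointly distributed $(W,X,Y)$ with $W\sim P$, there is a random rule $F$ such that $\mathrm E\,D_F\le\mathrm E\,\ell(b_Y)$ and*

$$\mathrm E\,H_{F|Z}+2c\,\rho_\kappa(Y)\le I(W,X;Y|Z)+K\Delta. \tag{5}$$

*The same $F$ serves for every $\kappa\le g/16$ and every $Z$ such that $X-W-Z$ is a Markov chain and the channel from $W$ to $Z$ has strength at most $\kappa$.*

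*Proof.* We use parameters $0<\tau,\zeta\le g/4$, which are fixed at the end, and take $\omega$ small enough for lemma 1(a). Write $\rho=\rho_\kappa(Y)$. The construction of $F$ will not involve $Z$ or $\kappa$.

*Step 1: labelling beliefs by actions.* Partition $\mathbb R^{\mathcal W}$ into cubes of side $\tau/k$, with a uniformly random shift $\xi$. Label each belief by the first action, in a fixed order, which is optimal at some belief in the same cube. The label of $b$ is within $\tau$ of optimal at $b$. Two beliefs $b,b'$ get different labels with probability at most $k\|b-b'\|/\tau$.

Call $b$ *clear* if $\|b-P_S\|\le g/4$ for some $S$. Every belief within $\zeta$ of such a $b$ is labelled $a_S$, whatever the shift. Let $\beta$ be the probability that $b_Y$ is not clear. A $\kappa$-categorical belief is within $2\kappa\le g/8$ of some $P_S$, so equation 2 gives

$$\beta\le256\rho/g^2. \tag{6}$$

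Let $A$ and $A'$ be the labels of $b_X$ and $b_Y$. Let $\delta=\Pr(A\ne A'|\xi)$, and let $\bar\delta$ be its mean. By the above and lemma 1(a),

$$\bar\delta\le\frac{k\zeta}{\tau}\beta+\frac{32\Delta}{(P_*\zeta)^2},\qquad \mathrm E\,d(W,A)\le\mathrm E\,\ell(b_Y)+\tau\beta+\bar\delta. \tag{7}$$

In steps 2 to 4 the shift $\xi$ is fixed.

*Step 2: a first random rule.* Let $\Pi(a|w)=\Pr(A=a|W=w)$, and draw $F_0(w)\sim\Pi(\cdot|w)$ independently for each $w$. Then $\mathrm E\,D_{F_0}=\mathrm E\,d(W,A)$. Define

$$\nu=\sum_{w,a}P(w)\,\Pi(a|w)(1-\Pi(a|w)),\qquad s(a|z)=\max\{\Pr(A=a|z),\,P_*/4\}.$$

We claim that

$$\tilde H\stackrel{def}{=}\mathrm E\log\frac1{s(A|Z)}\ge\mathrm E\,H_{F_0|Z}+\frac{P_*}8\nu. \tag{8}$$

Fix $a$ and $z$, and let $U=\sum_w\Pr(w|z)\mathbf 1[F_0(w)=a]$. The Markov chain gives $\mathrm E\,U=\Pr(A=a|z)$. Since $\Pr(w|z)\ge P(w)/2$, we have $U\in\{0\}\cup[P_*/2,1]$. It follows that

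$$\mathrm E\left[U\log\frac U{s(a|z)}\right]\ge\tfrac12\mathrm{Var}\,U.$$

Indeed, if $s(a|z)=\mathrm E\,U$, this holds because $(u\log u)''\ge1$ on $(0,1]$. Otherwise the left side is at least $(\log 2)\,\mathrm E\,U$, and $\mathrm E\,U\ge\mathrm{Var}\,U$. By independence and $\Pr(w|z)^2\ge P_*P(w)/4$, the variances sum over $a$ to at least $P_*\nu/4$. Averaging over $z$ proves equation 8.

*Step 3: from entropy to information.* Let $f_0(w)$ maximize $\Pi(\cdot|w)$, and put $Q=f_0(W)$ and $S_a=f_0^{-1}(a)$. Since $\max_a\Pi(a|w)\ge\sum_a\Pi(a|w)^2$,

$$\Pr(A\ne Q)\le\nu,\qquad\Pr(A'\ne Q)\le\nu+\delta.$$

Let $\tilde{\mathrm E}$ be the expectation under which $(Q,A,Z)$ and $(Y,Z)$ keep their distributions, but $(Q,A)$ and $Y$ are independent given $Z$. The variational bound on $\mathrm{D_{KL}}$ states that, for any function $T\ge0$ of these variables,

$$I(Q,A;Y|Z)\ge\mathrm E\log T+1-\tilde{\mathrm E}\,T.$$

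Recalling that $A'$ is a function of $Y$, we choose

$$T=\begin{cases}1/s(A|Z)&\text{if }A=A'\\ \frac{P_*}{32}\,b_Y(S_Q)&\text{if }A\ne A'.\end{cases}$$

The first case contributes at most 1 to $\tilde{\mathrm E}\,T$. For the second, note that

$$\mathbf 1[A\ne A']\,b_Y(S_Q)\le\mathbf 1[A\ne Q]+1-b_Y(S_{A'}).$$

Each term on the right has the same mean under $\tilde{\mathrm E}$ as under $\mathrm E$, and their total mean is at most $2\nu+\delta$. Thus $\tilde{\mathrm E}\,T\le1+P_*\nu/16+\delta$.

Using $s\ge P_*/4$, $b_Y(S_Q)\ge b_Y(W)$ and lemma 1(b), we also get $\mathrm E\log T\ge\tilde H-\Delta-C'\delta$, where $C'$ depends only on $P$. Together with equation 8,

$$I(Q,A;Y|Z)\ge\mathrm E\,H_{F_0|Z}+\frac{P_*}{16}\nu-(C'+1)\delta-\Delta. \tag{9}$$

*Step 4: the cost of graded beliefs.* Let $\mu=I(W;Y|Q,A,Z)$. Then

$$I(W,X;Y|Z)\ge I(W,A;Y|Z)=I(Q,A;Y|Z)+\mu. \tag{10}$$

Let $b_1,b_2,b_3$ be the posteriors of $W$ given $(Q,A,Z,Y)$, $(Q,A,Z)$ and $(Q,Z)$, respectively. Let $S=S_{A'}$, or $S=\mathcal W$ if that set is empty, and let $b_4$ be $b_Z$ conditioned on $S$. We compare these four beliefs in turn.

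- By equation 2, $\mathrm E\,h^2(b_1,b_2)\le\mu$.
- Put $x=\Pr(A\ne Q|Q,Z)$. When $A=Q$, the belief $b_2$ arises from $b_3$ by conditioning on an event of probability $1-x$, so $\|b_2-b_3\|\le2x$. The remaining case has conditional probability $x$. Hence $\mathrm E\|b_2-b_3\|\le4\nu$.
- When $A'=Q$ we have $b_3=b_4$. Hence $\mathrm E\|b_3-b_4\|\le2(\nu+\delta)$.

By equation 2 and the triangle inequality, $\mathrm E\,h^2(b_1,b_4)\le2\mu+12\nu+4\delta$. Now $\mathrm E[b_1|Y]=b_Y$. Also $\mathrm E[b_4|Y]$ is $\kappa$-categorical, because $S$ is a function of $Y$ and $e^{-\kappa}P_S\le b_4\le e^\kappa P_S$. Joint convexity of $h^2$ therefore gives

$$\rho\le2\mu+12\nu+4\delta.$$

Combine this with equations 9 and 10, and average over $\xi$. With $c=P_*/768$ and a constant $C_0$ depending only on $P$,

$$\mathrm E\,H_{F_0|Z}+4c\rho\le I(W,X;Y|Z)+C_0\bar\delta+\Delta. \tag{11}$$

*Step 5: repairing the distortion.* By equation 7, the excess $y=\mathrm E\,D_{F_0}-\mathrm E\,\ell(b_Y)$ is at most $\tau\beta+\bar\delta$. If $y\le0$, take $F=F_0$.

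Otherwise consider the rule $f^*(w)=a_{\{w\}}$. It has $D_{f^*}\le\mathrm E\,\ell(b_Y)$, and every other rule has distortion at least $D_{f^*}+P_*g$. Obtain $F$ by replacing $F_0$ with $f^*$, independently, with the probability $\theta$ that cancels the excess. Then $y\ge\theta\Pr(F_0\ne f^*)P_*g$, while the mean entropy grows by at most $\theta\Pr(F_0\ne f^*)\log k$. In either case, with $C_1=(\log k)/(P_*g)$,

$$\mathrm E\,H_{F|Z}+4c\rho\le I(W,X;Y|Z)+C_1\tau\beta+(C_0+C_1)\bar\delta+\Delta.$$

None of $c,C_0,C_1$ depends on $\tau,\zeta,\omega$. Choose $\tau$, and then $\zeta$, so that

$$\frac{256\,C_1\tau}{g^2}\le c,\qquad\frac{256\,(C_0+C_1)k\zeta}{\tau g^2}\le c,$$

and finally choose $\omega$. Equations 6 and 7 now give equation 5. $\square$

## 4. Sequential Rate-Distortion

### 4.1. Information Balance

Fix $\omega,c,K$ from theorem 2, and consider any agent. For a convex $\chi$, define three non-negative quantities:

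$$\begin{aligned}\mathrm{gain}_t&=I_\chi(W_t;M_{t-1},M_t)-I_\chi(W_t;M_{t-1})\\ \mathrm{loss}_t&=I_\chi(W_t;M_{t-1},M_t)-I_\chi(W_t;M_t)\\ \mathrm{drift}_t&=I_\chi(W_t;M_t)-I_\chi(W_{t+1};M_t).\end{aligned}$$

The sum of $\mathrm{gain}_t-\mathrm{loss}_t-\mathrm{drift}_t$ over $t=1,\ldots,n$ telescopes to $I_\chi(W_{n+1};M_n)-\chi(1)\ge0$. Denoting time averages by a bar,

$$\overline{\mathrm{loss}}+\overline{\mathrm{drift}}\le\overline{\mathrm{gain}}. \tag{12}$$

Now take $\chi=\varphi$, and apply theorem 2 to $(W,X,Y)=(W_t,M_{t-1},M_t)$ for each $t$. Let $F$ be the random rule obtained for a uniformly chosen $t$. Then

$$\mathrm E\,D_F\le\mathcal D,\qquad\bar\Delta=\overline{\mathrm{gain}}+\overline{\mathrm{loss}}\le2\,\overline{\mathrm{gain}}. \tag{13}$$

We will use $Z=O_t$ and constant $Z$. Since $W-(X,O_t)-Y$ is a Markov chain, the information terms of equation 5 average to

$$\overline{I(W,X;Y|O_t)}=\mathcal I_M,\qquad\overline{I(W,X;Y)}=\mathcal I_C-\mathcal I_S+\overline{I(W;Y|X)}. \tag{14}$$

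### 4.2. Outer Bound

It remains to pay for the gain. A weak observation cannot increase $I_\varphi$ at a categorical belief, so we can charge the gain to the term $\rho_\kappa$. Let $\rho_t=\rho_\kappa(M_t)$, computed from the belief about $W_t$.

**Theorem 3.** *There is $\kappa_0>0$, depending only on $P$ and $d$, such that the following holds for every world with stationary distribution $P$ and every sensor of strength $\kappa\le\kappa_0$. For every agent, of any horizon, there is a random rule $F$ with*

$$\mathrm E\,D_F\le\mathcal D,\qquad\mathrm E\,H_F+c\bar\rho+\tfrac12\mathcal I_S\le\mathcal I_C,\qquad\mathrm E\,H_{F|O}+c\bar\rho\le\mathcal I_M.$$

*Proof.* We first require $\kappa_0\le g/16$ and $2\kappa_0\le P_*\omega$. In step $t$, with $X=M_{t-1}$ and $Y=M_t$, Bayes' rule gives $\lambda_{X,Y}(w)=\lambda_X(w)z_w$, where

$$z_w=\sum_o\Pr(o|X,Y)\frac{\sigma(o|w)}{\Pr(o|X)}.$$

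Each ratio in this sum lies in $[e^{-\kappa},e^\kappa]$, so $|z_w-1|\le2\kappa$. Moreover,

$$z_w-1=\sum_o\big(\Pr(o|X,Y)-\Pr(o|X)\big)\left(\frac{\sigma(o|w)}{\Pr(o|X)}-1\right),$$

and Pinsker's inequality yields

$$\mathrm E\max_w(z_w-1)^2\le8\kappa^2I(O_t;Y|X). \tag{15}$$

Bounding $\mathrm{D_{KL}}$ by the chi-square divergence, $I(W;Y|X)\le\mathrm E\sum_wb_X(w)(z_w-1)^2$. The time average of this is at most $\mathcal I_S/2$. By equations 5, 13 and 14, it now suffices to show that $2K\,\overline{\mathrm{gain}}\le c\bar\rho$.

Let $u=\lambda_X(w)$. If $u\in N_{2\omega}$, the segment from $u$ to $uz_w$ lies in $N_{3\omega}$, and $B_\varphi(uz_w,u)=0$. Otherwise equation 4 gives $B_\varphi(uz_w,u)\le u(z_w-1)^2\le4\kappa^2u$.

Choose a twice continuously differentiable function $\psi$ on $[0,1/P_*]$ which equals $u$ near 0, equals $\mathrm{dist}(u,N_\omega)^3$ on $N_{3\omega}$, and is positive elsewhere. For a large enough $C_2$, depending only on $P$ and $\omega$:

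1. $u\le C_2\psi(u)$ for $u\notin N_{2\omega}$, by compactness.
2. $\psi+C_2\varphi$ is convex, since $\psi$ is convex on each interval of $N_{3\omega}$ and $\varphi''\ge P_*$ outside them.
3. $\psi(u)\le C_2(\sqrt u-\sqrt v)^2$ for all $v\in N_\omega\cup\{0\}$, since $\psi$ vanishes to second order on $N_\omega$ and to first order at 0.

By equation 3 and property 1,

$$\mathrm{gain}_t\le4\kappa^2C_2\,I_\psi(W_t;M_{t-1}).$$

For $t=1$ the right side vanishes, because $\psi(1)=0$. Every $\kappa$-categorical belief $\hat b$ has $\hat b(w)/P(w)\in N_\omega\cup\{0\}$, so property 3 gives $I_\psi(W_t;M_t)\le C_2\rho_t$. By property 2 and data processing,

$$I_\psi(W_{t+1};M_t)\le I_\psi(W_t;M_t)+C_2\,\mathrm{drift}_t\le C_2(\rho_t+\mathrm{drift}_t).$$

Averaging over time and using equation 12,

$$\overline{\mathrm{gain}}\le4\kappa^2C_2^2\,(\bar\rho+\overline{\mathrm{gain}}).$$

Take $\kappa_0$ so small that $8\kappa_0^2C_2^2\le\min\{1,c/(2K)\}$. Then $\overline{\mathrm{gain}}\le8\kappa^2C_2^2\bar\rho\le c\bar\rho/(2K)$, as required. $\square$

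### 4.3. Bounded Inference Algorithm

To approach the bound, the agent stores its estimate of $f(W_t)$ and checks it once in every $L$ steps. As in Cover (1969), the time dependence of the policy provides the clock. A check ends as soon as it agrees with the stored action, so most checks are short.

Let the sensor be identifying. Let $\hat w_j$ be the state of maximum likelihood given the first $j$ observations of the current period, computed as if the world were static, with ties broken in a fixed order. The Bhattacharyya bound gives $0<r<1$ such that $\hat w_j$ errs with probability at most $kr^j$ while the world stays unchanged. Fix $j_0$ with $\sum_{j\ge j_0}kr^j\le1/2$. For large $L$, choose $m=O(\log L)$ with $j_0\le m\le L$ and $kr^m\le1/L$.

**Algorithm 1** Hold and Check

**Input:** rule $f$, period $L$
**Memory:** an action $A\in f(\mathcal W)$, initially arbitrary, and a list $U$, initially empty

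1. In the first step of each period, begin a check.
2. In step $j$ of a check, append the observation to $U$ and compute $\hat w_j$.
   - If $j=m$, set $A\leftarrow f(\hat w_m)$.
   - If $j\ge j_0$ and $f(\hat w_j)=A$, erase $U$ and end the check.
3. Between checks, leave the memory unchanged.
4. In every step, take the action $A$.

**Theorem 4.** *Let the sensor be identifying, and let $p(w|w)\ge1-L^{-2}$ for all $w$, with $L$ large. For every random rule $F$ and all large $n$, some agent has*

$$\mathcal D\le\mathrm E\,D_F+O(1/L),\qquad\mathcal I_C\le\mathrm E\,H_F+O(1/L),\qquad\mathcal I_S=O(1/L).$$

*If $\kappa<\infty$, it also has $\mathcal I_M\le\mathrm E\,H_{F|O}+O(1/L)$. The constants depend only on $P$ and $\sigma$.*

*Proof.* It suffices to treat a single rule $f$, since the horizon can be divided among the rules in proportion to their probabilities. Run algorithm 1, and let $x_i$ be the probability that the stored action differs from $f(W_t)$ as period $i$ begins.

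The world changes before the next period begins with probability at most $1/L$. If it does not change, a wrong action survives the check with probability at most $1/2$, and a right one is lost with probability at most $1/L$. Thus $x_{i+1}\le x_i/2+2/L$, and $x_i\le5/L$ after $O(\log L)$ periods. The earlier periods are negligible as $n\to\infty$.

In the later periods, $\Pr(A_t\ne f(W_t))\le7/L$ in every step, which bounds $\mathcal D$. Bounding entropy by cross-entropy with the distribution of $f(W)$, we also get

$$H(A_t)\le H_f+\frac7L\log\frac1{P_*},\qquad H(A_t|O_t)\le H_{f|O}+\frac7L\log\frac{e^\kappa}{P_*}.$$

Let $u_j$ be the probability that the list is nonempty after step $j$ of such a period, and set $u_0=1$. Then $u_j\le kr^j+6/L$ for $j\ge j_0$, and $u_j=0$ for $j\ge m$. In step $j$,

$$H(U_t)\le2\sqrt{u_j}+u_j\,j\log|\mathcal O|,\qquad I(O_t;M_t|M_{t-1})\le u_{j-1}\log|\mathcal O|,$$

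where $\mathcal O$ is the observation domain and $2\sqrt u$ bounds the binary entropy. Over a period, each of these sums to $O(1+m/\sqrt L+m^2/L)=O(1)$. Finally, the combined rate in step $t$ is at most $H(A_t)+H(U_t)$, and the memory rate is at most $H(A_t|O_t)+H(U_t)$. $\square$

### 4.4. The Rate-Distortion Region

**Theorem 5.** *For a static world and an identifying sensor of strength at most $\kappa_0$,*

$$\mathcal R=\mathcal R_0.$$

*Proof.* Theorem 3 and the closedness of $\mathcal R_0$ give $\mathcal R\subseteq\mathcal R_0$. Theorem 4 with $L\to\infty$ gives the reverse inclusion. $\square$

The non-convex planning problem thus reduces to the linear program of equation 1. The separate constraint on $\mathcal I_S$ can be dropped without changing the region. Since $H_f-H_{f|O}\le I(W;O)$, sensory capacity beyond $I(W;O)$ has no value.

For stronger sensors, the same argument determines the edge $R_S=0$ of the region, and shows that sensing substitutes for memory at a bounded rate. Let $D_0(R)=\min\{\mathrm E\,D_F:\mathrm E\,H_F\le R\}$.

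**Theorem 6.** *For every world with stationary distribution $P$ and every sensor,*

$$\mathcal D^*(R_M,R_S)\ge D_0\big(R_M+(2K+1)R_S\big).$$

*If the world is static and the sensor is identifying, then $\mathcal D^*(R_M,0)=D_0(R_M)$.*

*Proof.* Use equation 5 with constant $Z$ and $\kappa=0$. By equations 3 and 4, $\mathrm{gain}_t\le I(W;Y|X)\le I(O_t;Y|X)$. Equations 13 and 14 then give $\mathrm E\,D_F\le\mathcal D$ and $\mathrm E\,H_F\le\mathcal I_C+2K\mathcal I_S$. The first claim follows, as $D_0$ is continuous and non-increasing. The second follows from theorem 4, since $\mathcal I_M\le\mathcal I_C$. $\square$

### 4.5. Slowly Changing Worlds

Let $p=(1-\varepsilon)\mathrm{Id}+\varepsilon\Lambda$, where $\Lambda$ is an irreducible transition matrix with stationary distribution $P$. Fix multipliers $\gamma_C,\gamma_M,\gamma_S\ge0$ under which neither memory nor sensing is free, that is, $\gamma_C+\gamma_M>0$ and $\gamma_C+\gamma_S>0$. Define

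$$\mathcal L=\mathcal D+\gamma_C\mathcal I_C+\gamma_M\mathcal I_M+\gamma_S\mathcal I_S,\qquad\mathcal L_0=\min_f\,(D_f+\gamma_CH_f+\gamma_MH_{f|O}).$$

Let $\mathcal L_\varepsilon$ be the lower limit, as $n\to\infty$, of the infimum of $\mathcal L$ over agents.

**Theorem 7.** *Fix an identifying sensor of strength at most $\kappa_0$. If a constant rule attains $\mathcal L_0$, then $\mathcal L_\varepsilon=\mathcal L_0$. Otherwise, as $\varepsilon\to0$,*

$$\mathcal L_\varepsilon=\mathcal L_0+\Theta(\sqrt\varepsilon).$$

*Proof.* By theorem 3, every agent satisfies

$$\mathcal L\ge\mathcal L_0+c(\gamma_C+\gamma_M)\bar\rho+(\gamma_C/2+\gamma_S)\mathcal I_S. \tag{16}$$

A constant rule needs no information, which settles the first case. In the second, theorem 4 with $L=\lfloor\varepsilon^{-1/2}\rfloor$ gives the upper bound.

For the lower bound, put $\theta=\sqrt\varepsilon$ and $4s=\ell(P)-\mathcal L_0>0$. We may assume that $\mathcal D\le\ell(P)-2s$ and $\bar\rho\le sP_*\theta$, as otherwise we are done. We show that then $\mathcal I_S=\Omega(\theta)$.

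Let $b$ be the belief about $W_t$ given $M_t$, at a uniformly random time, and let $\lambda=b/P$. We have $\mathrm E\,d(b,a_{\mathcal W})=\ell(P)$ and $\mathrm E\,\ell(b)\le\mathcal D$. So with probability at least $2s$, the action $a_{\mathcal W}$ is not optimal at $b$. By Markov's inequality, with probability at least $s$ this happens and also $h^2(b,\hat b)\le P_*\theta$ for a $\kappa$-categorical $\hat b$, with some support $S$.

Consider this event, for small $\varepsilon$. As $\|b-P_S\|\le2\sqrt\theta+g/8<g$, the action $a_S$ is optimal at $b$, so $S\ne\mathcal W$. By irreducibility there are $w\in S$ and $w'\notin S$ with $\Lambda(w'|w)\ge\Lambda_*$, the least positive entry of $\Lambda$. The Hellinger bound gives $\lambda(w)\ge1/2$ and $\lambda(w')\le\theta$. If $\lambda^+$ is the corresponding ratio for $W_{t+1}$ given $M_t$, then $\lambda^+(w')\le\theta+\varepsilon/P_*\le2\theta$.

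Now apply the balance of section 4.1 with $\chi(u)=-\log(u+\theta)$. Here $B_\chi(u,v)=x-1-\log x$, where $x=(u+\theta)/(v+\theta)$. By stationarity,

$$\overline{\mathrm{drift}}=\mathrm E\sum_{w,w'}P(w)p(w'|w)\,B_\chi(\lambda(w),\lambda^+(w')).$$

All terms are non-negative. The pair found above has $x\ge1/(6\theta)$, and so $B_\chi\ge1/(12\theta)$ for small $\varepsilon$. Therefore

$$\overline{\mathrm{drift}}\ge sP_*\Lambda_*\theta/12.$$

In the terms of the gain, $|x-1|\le|z_w-1|\le1/2$, so $B_\chi\le(z_w-1)^2$. Equation 15 gives $\overline{\mathrm{gain}}\le8\kappa^2\mathcal I_S$. By equation 12, $\mathcal I_S=\Omega(\theta)$, and equation 16 completes the proof. $\square$

Equation 16 also describes all nearly optimal agents. Any agent whose cost is within $\delta$ of $\mathcal L_0$ has $\bar\rho=O(\delta)$ and $\mathcal I_S=O(\delta)$. Its beliefs are nearly categorical, and it nearly ignores its sensor.

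## 5. Examples

### 5.1. Symmetric Channel

Let $W$ be a static bit with $\Pr(W=1)=\pi\in(0,1/2)$. The sensor flips it with probability $\eta<1/2$, and the cost is 1 for a wrong guess and 0 otherwise. There are no ties. The only useful rules are the constant 0 and the identity. For $\eta$ close enough to $1/2$, theorem 5 gives

$$\mathcal D^*(R_M,R_S)=\pi\max\left\{0,\;1-\frac{R_M+R_S}{H(W)},\;1-\frac{R_M}{H(W|O)}\right\}.$$

With $H_2$ the binary entropy, theorem 3 shows that every agent obeys the linear bound

$$\mathcal I_C\ge H_2(\pi)\,(1-\mathcal D/\pi). \tag{17}$$

Shannon's function $H_2(\pi)-H_2(D)$ is strictly smaller for $0<D<\pi$. For $\pi=1/4$ and $D=1/8$ it is 0.268 bits, whereas the agent needs 0.406 bits.

The sensor must be weak for this to hold. An agent which applies Shannon's test channel to $O_t$ alone approaches Shannon's curve as $\eta\to0$, and violates equation 17. Furthermore, an agent with a cleaner sensor can simulate a noisier one, with the same $\mathcal D$ and no larger $\mathcal I_C$. There is therefore a critical noise level $\eta_c\in(0,1/2)$ such that equation 17 holds for all agents when $\eta>\eta_c$, and fails for some agent when $\eta<\eta_c$.

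Ties must also be excluded. If $\pi=1/2$, let $M_t$ equal $O_t$ with probability $1/2+x$, and its complement otherwise. This lowers the distortion by $(1-2\eta)x$ at rates $O(x^2)$, which leaves $\mathcal R_0$ for small $x$ and any $\eta<1/2$. The effect of ties does vanish as $\kappa\to0$, since theorem 3 applies to arbitrarily small perturbations of $d$.

### 5.2. Two Independent Worlds

Take two independent copies of the example, with $\pi<1/2$ and $\eta_c<\eta<1/2$, and add their costs. By equation 17, two separate agents with total distortion $2\pi(1-\pi)$ need combined rates which sum to at least $2\pi H_2(\pi)$.

A joint agent can use the rule which guesses $(1,1)$ when both bits are 1, and $(0,0)$ otherwise. This rule has the same distortion. By theorem 4 its combined rate approaches at most $H_2(\pi^2)$, and

$$2\pi H_2(\pi)-H_2(\pi^2)=(1-\pi)\big[(1+\pi)\log(1+\pi)+(1-\pi)\log(1-\pi)\big]>0.$$

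Unlike Shannon's rate-distortion function, the sequential region is therefore not additive over independent problems. In particular, the region of one world does not bound the per-world rates of an agent which encodes several worlds jointly.

## 6. Conclusion

We have solved bounded planning exactly for static Passive POMDPs with weak, identifying sensors and no ties. Although the agent is charged only for mutual information, it can do no better than to classify the world and pay the entropy of its classes. The same bound holds in every stationary world. When the world changes slowly and is worth tracking, the additional cost is of the order of the square root of the switching rate.

The threshold $\kappa_0$ produced by our proof is very small, and we have not tried to optimize it. Its true value is open even for the symmetric channel, as is the shape of the region just beyond it.

## References

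Arora, S. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM*, 45(5), 1998.

Azeredo da Silveira, R., Sung, Y., and Woodford, M. Optimally imprecise memory and biased forecasts. *American Economic Review*, 114(10), 2024.

Berg, T., Ordentlich, O., and Shayevitz, O. Statistical inference with limited memory: A survey. arXiv:2312.15225, 2024.

Chou, P. A., Lookabaugh, T., and Gray, R. M. Entropy-constrained vector quantization. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, 37(1), 1989.

Cover, T. M. Hypothesis testing with finite statistics. *Annals of Mathematical Statistics*, 40(3), 1969.

Fox, R. and Tishby, N. Bounded planning in Passive POMDPs. In *ICML*, 2012. arXiv:1206.6405.

Fox, R. and Tishby, N. Minimum-information LQG control, Part II: Retentive controllers. In *IEEE CDC*, 2016. arXiv:1606.01947.

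Gács, P. and Körner, J. Common information is far less than mutual information. *Problems of Control and Information Theory*, 2(2), 1973.

Hellman, M. E. and Cover, T. M. Learning with finite memory. *Annals of Mathematical Statistics*, 41(3), 1970.

Kutay, E., Eryilmaz, A., and Shroff, N. Finite-memory control of POMDPs: Fundamental limits and efficient design. arXiv:2611.03414, 2026.

Li, C. T. and El Gamal, A. Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*, 64(11), 2018.

Li, X., Xu, F., Min, R., Tian, R., and Du, J. Minimal recurrent behavioral memory for imitation under partial observability. arXiv:2609.25757, 2026.

Nguyen, X., Wainwright, M. J., and Jordan, M. I. Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Transactions on Information Theory*, 56(11), 2010.

Niesen, U., Fragouli, C., and Tuninetti, D. On the capacity of line networks. *IEEE Transactions on Information Theory*, 53(11), 2007.

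Strouse, D. J. and Schwab, D. J. The deterministic information bottleneck. *Neural Computation*, 29(6), 2017.

Ziv, J. and Zakai, M. On functionals satisfying a data-processing theorem. *IEEE Transactions on Information Theory*, 19(3), 1973.
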